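# A Nearly Sharp, Design-Free Bound on the Length of the Perturbed Nonnegative Garrote Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of knots in the solution path of the nonnegative garrote for selecting among $p$ functional ANOVA components. Suppose that the initial estimate is a least squares fit, and perturb the response so that the $j$th fitted component is multiplied by $e^{\xi_j}$, where the $\xi_j$ are independent and uniform on $[-\eta,\eta]$ with $\eta\le 1/2$. We show that the entire path has at most $7p^2\sqrt{\log 2p}/\eta$ knots on average, whatever the design, the response and the sample size. For $\eta\le1/6$ and large $p$, some designs have at least a constant times $p^2$. Without the perturbation the garrote path can be exponentially long, and so can the lasso path with a small perturbation of this kind. Under Gaussian errors no perturbation is needed, and $1/\eta$ is replaced by the size of the fitted components relative to the noise. For arbitrary initial estimates and differentiable convex losses, we bound the number of knots on bounded portions of the perturbed path.

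## 1 Introduction

A functional ANOVA model (Wahba, 1990) writes a regression function as a constant plus $p$ components, which are main effects and interactions. Yuan (2007) proposed to select among them with the nonnegative garrote of Breiman (1995). Let $Y\in\mathbb R^n$ be the centered response, and let $Z_j\in\mathbb R^n$ be an initial estimate of the $j$th component at the design points. The garrote multiplies $Z_j$ by $d_j(\lambda)$, where $d(\lambda)$ minimizes

$$\tfrac12\|Y-Zd\|^2+\lambda\sum_{j=1}^p d_j\qquad\text{subject to } d\ge0. \tag{1}$$

A main argument for the method is computational. The path $d(\lambda)$ is piecewise linear and can be traced exactly, one piece per step (Yuan and Lin, 2006, 2007; Yuan, 2007), as can the lasso path (Osborne et al., 2000; Efron et al., 2004). This is efficient only if there are few pieces, and we know of no polynomial bound on their number for the garrote.

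For related methods the worst case is exponential. Gärtner et al. (2012) showed this for support vector machines, and Mairal and Yu (2012) gave a lasso path with $(3^p+1)/2$ pieces. Positive results follow the smoothed analysis of Spielman and Teng (2004). Take a design of norm at most one with $n\ge p$, and add independent $N(0,\sigma^2/n)$ noise to every entry. Li and Singer (2018) showed that the lasso path then has $O(n^{1.1}(p/\delta\sigma)^6)$ pieces with probability $1-\delta$. Sharma (2026, Theorem 5.9) obtained $O(np^{5/2}\sigma^{-2}(1+\log(np/\sigma)))$ in expectation. Such noise makes the condition number polynomial, and it destroys the structure of a spline design. For the simplex method, Kelner and Spielman (2006) and Bach et al. (2025) leave the constraint matrix alone and perturb the right hand side. Their bounds on the shadow path involve the roundness or the width of the feasible set.

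In this paper we show that the garrote with a least squares initial estimate needs no quantity of this kind. Yuan (2007) suggested a slight perturbation of the response as a way to break ties. We find that such a perturbation, with relative size $\eta$ in each fitted component, limits the expected length of the whole path to $O(p^2\sqrt{\log p}/\eta)$ on every design. For fixed $\eta\le1/6$ the worst-case order in $p$ is sharp up to the factor $\sqrt{\log p}$. The result rests on the garrote's particular weights, and we show that it fails for the lasso.

Section 2 defines the knots and the randomness that we use. Section 3 gives the upper bounds and Section 4 the lower bound. Section 5 constructs exponentially long paths, and Section 6 discusses what remains open. All proofs are in the appendix.

## 2 Method

Our $\lambda$ is $n$ times that of Yuan (2007). We assume that every $Z_j$ is nonzero, but allow $Z$ to have any rank. Put

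$$w=\lambda\mathbf 1-Z'(Y-Zd).$$

A vector $d$ solves (1) if and only if $d\ge0$, $w\ge0$ and $d'w=0$. All solutions at a given $\lambda$ share the same $Zd$ and $w$. We call $\lambda>0$ a *knot* of component $j$ if some solution has $d_j=w_j=0$. Let $N_j$ be the number of such knots, and let $N=\sum_jN_j$.

Suppose that $\lambda$ is not a knot, so that every solution has support $S=\{j:w_j=0\}$. If $Z_Sv=0$ with $v\ne0$, then $\mathbf 1'v=0$, and moving along $v$ would lead to a solution with a smaller support. Hence $Z_S$ has full column rank, and

$$d_S=(Z_S'Z_S)^{-1}(Z_S'Y-\lambda\mathbf 1)>0,\qquad w_{S^c}>0. \tag{2}$$

These strict inequalities persist for nearby $\lambda$. The path is therefore unique and affine between knots. Under its "one at a time" condition, the algorithm of Yuan (2007) takes at most $N+1$ steps. We say that $S$ is *visited* if $Z_S$ has full column rank and (2) holds for some $\lambda>0$. At most $N+1$ sets are visited.

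We call the initial estimate *least squares* if

$$Z'(Y-Z\mathbf 1)=0. \tag{3}$$

This covers Breiman's garrote, the group garrote of Yuan and Lin (2006), and unpenalized regression splines in any ANOVA model. It also covers every initial estimator if $Y$ is replaced in (1) by the initial fit $Z\mathbf 1$, as in the preconditioning of Paul et al. (2008). Under (3), the path depends on the data only through $Z$.

Only the sizes of the fitted components need to be random. Write $Z_j=t_jX_j$ with $\|X_j\|=1$, and put $\theta_j=\log t_j$. Let $\rho_j$ be the conditional density of $\theta_j$ given $X_1,\dots,X_p$ and the other $\theta_k$. Define

$$\Phi_j=E\sum_{m\in\mathbb Z}\ \operatorname*{ess\,sup}_{[m,m+1]}\rho_j ,$$

with $\Phi_j=\infty$ if there is no such density. Controlling one coordinate at a time through a density bound is borrowed from the analysis of discrete optimization by Beier and Vöcking (2006).

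Such randomness can be supplied by the user. Fix $0<\eta\le1/2$, draw $\xi_1,\dots,\xi_p$ independently and uniformly from $[-\eta,\eta]$, and replace the data by

$$Y^*=Y+\sum_j(e^{\xi_j}-1)Z_j,\qquad Z_j^*=e^{\xi_j}Z_j. \tag{4}$$

This preserves (3) and gives $\Phi_j\le1/\eta$. For a least squares fit on a design of full column rank, the $Z_j^*$ are exactly the fitted components of $Y^*$. In that case (4) is a perturbation of the response alone.

## 3 Length of the Solution Path

**Theorem 1** *Assume (3), and suppose that $Z$ has rank at most $r\le p$. Then*

$$EN\le 7\sqrt{rp\log 2p}\ \sum_{j=1}^p\Phi_j .$$

All knots in $(0,\infty)$ are counted. No assumption is made on the directions $X_j$, which may be arbitrarily close to collinear.

**Corollary 1**

*(a) For any fixed $Y$ and $Z$ satisfying (3), the path for the perturbed data (4) has*

$$EN\le 7p^2\sqrt{\log 2p}\,/\eta .$$

*(b) Let $Y\sim N(\mu,\sigma^2I)$ with arbitrary $\mu$. Let $Z_j\in V_j$ be the components of the least squares fit on a direct sum $V_1\oplus\dots\oplus V_p$ of fixed nonzero subspaces. Then, without any perturbation,*

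$$EN\le 17\,p\sqrt{\log 2p}\ \sum_{j=1}^p\frac{(E\|Z_j\|^2)^{1/2}}{\sigma}.$$

In part (b) the design enters only through $E\|Z_j\|^2$. If the fitted components have bounded mean square, so that $E\|Z_j\|^2=O(n\sigma^2)$, the bound is $O(p^2\sqrt{n\log 2p})$.

Three facts lie behind Theorem 1.

- Whatever the design, every solution satisfies
$$\sum_j\Big(d_j+\frac{w_j}{\lambda}\Big)+\frac{\|Z(d-\mathbf 1)\|^2}{\lambda}=p . \tag{5}$$
- For each $\lambda$, at most one value $h(\log\lambda)$ of $\theta_j$ makes $\lambda$ a knot of component $j$. Convexity and (5) bound the integral of the squared slope of $h$ by $p+1$ over the set where $h$ lies in a given unit interval.
- The function $h$ hardly moves unless $\lambda$ is within a factor of order $p^2$ of an eigenvalue of $Z'Z$.

The knots are the points where $h$ meets the random level $\theta_j$, so their expected number is controlled by the variation of $h$. Isolating a few active ranges of $\lambda$ is in the spirit of the analysis of the central path by Vavasis and Ye (1996).

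The second fact needs neither (3) nor a quadratic loss. It therefore applies to smoothing spline initial estimates and to the likelihood extension suggested by Yuan (2007). Let $L$ be a differentiable convex function on $\mathbb R^n$, where $L(v)$ is the loss incurred at the initial fit plus $v$. Consider minimizing

$$L\big(Z(d-\mathbf 1)\big)+\lambda\sum_jd_j\qquad\text{subject to } d\ge0. \tag{6}$$

Knots are defined as before, with $w=\lambda\mathbf 1+Z'\nabla L(Z(d-\mathbf 1))$. Problem (1) is the case $L(v)=\frac12\|Y-Z\mathbf 1-v\|^2$.

**Theorem 2** *Fix any $Z$ and $L$, and replace each $Z_j$ in (6) by $e^{\xi_j}Z_j$, with the $\xi_j$ as in (4). Let $0<\lambda_0<\lambda_1$ and $D\ge0$. The expected number of knots in $[\lambda_0,\lambda_1]$ that occur at a solution with $\sum_jd_j\le D$ is at most*

$$\frac p\eta\sqrt{(D+1)\log(\lambda_1/\lambda_0)} .$$

For squared error, the perturbation in Theorem 2 is (4).

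## 4 Asymptotic Sharpness

An orthogonal design gives exactly $p$ knots, so one might suspect that the bound of Theorem 1 is too large by a factor of $p$. It is not.

**Theorem 3** *There are universal constants $c>0$ and $p_0$ with the following property. For every $p\ge p_0$ and every distribution of $t$ on $[1,\sqrt2]^p$, there is a fixed nonsingular $p\times p$ design $X$ such that Breiman's garrote for the response $Y=Xt$ has $EN\ge cp^2$.*

Take $t_j=e^{1/6+\xi_j}$ with $\eta\le1/6$. Together with Corollary 1(a), this gives, for $p\ge p_0$,

$$cp^2\ \le\ \sup EN\ \le\ 7p^2\sqrt{\log 2p}\,/\eta ,$$

where the supremum is over all data satisfying (3) and the expectation is over the perturbation (4).

The design has Gaussian rows on widely separated scales. As $\lambda$ decreases, the rows take effect one at a time, and the $k$th row produces order $p$ knots for each $k$ between $p/8$ and $p/4$. Separated scales and quadratic counts also occur in the average-case analysis of the lexicographic simplex method by Adler and Megiddo (1985). Their sign-invariant model does not apply here, because the response and the weights are tied to each other.

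## 5 Examples

Two explicit constructions show that both the garrote's weights and the randomness are needed. The first is a variant of the recursive example of Mairal and Yu (2012), built to withstand relative perturbations of constant size. We write $b\circ t$ for the entrywise product.

**Theorem 4**

*(a) For every $p\ge5$ there are a nonsingular $p\times p$ design $X$ with columns of unit length and a vector $b$ with nonzero entries such that the following holds. For all $t,v\in[0.99,1.01]^p$, the path of minimizers of*

$$\tfrac12\|X(b\circ t)-Xa\|^2+\lambda\sum_jv_j|a_j|$$

*has at least $3^{p-4}$ linear pieces.*

*(b) For every odd $p\ge11$ there are a design of full column rank $p$ and a response for which Breiman's garrote has $N\ge3^{(p-9)/2}-1$.*

Take $Y=Xb$ in part (a) and apply (4) with $\eta=0.009$. The garrote path then has $O(p^2\sqrt{\log p})$ knots on average. The lasso path for the same data is exponentially long with probability one, even if its penalty weights are also perturbed by up to one percent.

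The example extends to the adaptive lasso (Zou, 2006) with weights $|\hat\beta_j|^{-\gamma}$, for any $\gamma\ne1$. Divide the $j$th column by $|b_j|^{\gamma/(1-\gamma)}$. The penalty becomes $\sum_jt_j^{-\gamma}|a_j|$ in the original coordinates, so part (a) applies for sufficiently small $\eta$ depending only on $\gamma$. The remaining exponent $\gamma=1$, with a sign constraint, is the garrote.

## 6 Conclusion

With a least squares initial estimate and a random relative perturbation of small fixed size, the largest expected length of the garrote path lies between $p^2$ and $p^2\sqrt{\log p}$, up to constants. The lasso has no such guarantee.

We do not know whether the factor $\sqrt{\log p}$ is needed, or whether $1/\eta$ is the right dependence on $\eta$. Our lower bound does not concern the Gaussian model of Corollary 1(b). When (3) fails, as it does for smoothing splines applied with the original response, we control only the portions of the perturbed path described in Theorem 2.

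## Appendix

### Two lemmas

We work with (6). Under (3) we may take $L(v)=\|v\|^2/2$. Fix $j$, $L$, the matrix $X$ and all $t_k$ with $k\ne j$, and let only $\theta=\theta_j$ and $s=\log\lambda$ vary. For a solution $d$, put

$$\mathcal E=\|Z(d-\mathbf 1)\|^2/\lambda .$$

**Lemma 1** *For $i=1,2$, let $\lambda_i=e^{s_i}$ be a knot of component $j$ when $\theta=\theta^{(i)}$, occurring at the solution $d^{(i)}$. Suppose $s_1\le s_2$, and let $\Delta$ denote the second value minus the first. Then*

$$(\Delta\theta)^2\le(e^{\Delta s}-1)\big(\Delta\theta-\mathbf 1'\Delta d\big). \tag{7}$$

*If $L(v)=\|v\|^2/2$, and $\mathcal E_1$ is the value of $\mathcal E$ at the first point, then also*

$$|\Delta\theta|\le\sqrt{\mathcal E_1}\,\sinh(\Delta s/2). \tag{8}$$

*Proof.* Put $x_k=t_k(d_k-1)$ and $y=X'\nabla L(Xx)$, so that $y_k=(w_k-\lambda)/t_k$. The map $x\mapsto y$ is the gradient of a fixed convex function, so $\Delta x'\Delta y\ge0$.

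For $k\ne j$, complementarity gives $\Delta d_k\Delta w_k\le0$. Hence

$$\Delta x_k\Delta y_k=\Delta d_k(\Delta w_k-\Delta\lambda)\le-\Delta\lambda\,\Delta d_k .$$

At both points $d_j=0$, $x_j=-t_j$ and $y_j=-\lambda/t_j$. Writing $\delta=\Delta\theta$, we get

$$\Delta x_j\Delta y_j=\delta\,\Delta\lambda-\lambda_1(e^\delta-1-\delta)-\lambda_2(e^{-\delta}-1+\delta)\le\delta\,\Delta\lambda-\lambda_1\delta^2 .$$

Summing over the coordinates and dividing by $\lambda_1$ proves (7).

For (8), consider $\Delta x'\Delta(y/\lambda)$. Its $k$th term is $\Delta d_k\,\Delta(w_k/\lambda)\le0$ for $k\ne j$, and its $j$th term is $2-e^\delta-e^{-\delta}\le-\delta^2$. Let $v_i=Xx^{(i)}$, so that $y^{(i)}=X'v_i$. Then

$$\delta^2\le\frac1{\lambda_2}(v_2-v_1)'\Big(\frac{\lambda_2}{\lambda_1}v_1-v_2\Big)\le\frac{\|v_1\|^2}{4\lambda_2}\Big(\frac{\lambda_2}{\lambda_1}-1\Big)^2=\mathcal E_1\sinh^2(\Delta s/2),$$

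where we used $a'b\le\|a+b\|^2/4$. ∎

**Lemma 2** *Under (3), every solution satisfies (5), and*

$$\mathcal E\le4p^2\max_i\frac{\mu_i}{(1+\mu_i)^2},$$

*where the $\mu_i$ are the eigenvalues of $A=Z'Z/\lambda$.*

*Proof.* Put $u=w/\lambda$, so that $u-\mathbf 1=A(d-\mathbf 1)$. Multiplying by $(d-\mathbf 1)'$ and using $d'u=0$ gives (5).

Let $z=d+u-2\cdot\mathbf 1=(I+A)(d-\mathbf 1)$. Then $\mathcal E=z'A(I+A)^{-2}z$. The vector $d+u$ is nonnegative, and by (5) its entries sum to some $\varsigma\in[0,p]$. Therefore

$$\|z\|^2\le\varsigma^2-4\varsigma+4p\le\max(4p,p^2)\le4p^2 .$$

The bound on $\mathcal E$ follows. ∎

### Proof of Theorem 2

Let $J$ be a closed interval of length one. Let $K$ be the set of $s$ such that, for some $\theta\in J$, $e^s$ is a knot of component $j$ at a solution with $\mathbf 1'd\le D$. By (7) with $\Delta s=0$, this $\theta$ is unique. Call it $h(s)$. The optimality conditions are closed conditions, so the projections used below are $\sigma$-compact and all the counts are measurable.

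Choose one such solution $d(s)$ for each $s\in K$, and put $g(s)=h(s)-\mathbf 1'd(s)$. By (7), $g$ is nondecreasing on $K$. Its range lies in an interval of length $D+1$.

Partition the line into dyadic intervals $I$ of length $\epsilon$. Let $o_I$ be the oscillation of $h$ on $I\cap K$, with $o_I=0$ if that set is empty. By (7), $o_I^2$ is at most $e^\epsilon-1$ times the oscillation of $g$ on $I\cap K$. Hence

$$\sum_Io_I^2\le(e^\epsilon-1)(D+1).$$

If $U$ is a finite union of bounded intervals with total length $|U|$, the Cauchy–Schwarz inequality gives

$$\limsup_{\epsilon\to0}\sum_{I:\,I\cap U\ne\emptyset}o_I\le\sqrt{(D+1)|U|}. \tag{9}$$

We now use Banach's indicatrix argument. For any interval $U$, the number of $I$ with $\theta\in h(I\cap K\cap U)$ increases to $\#\{s\in K\cap U:h(s)=\theta\}$ as $\epsilon\to0$. The set $h(I\cap K)$ has measure at most $o_I$. Monotone convergence yields

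$$\int_J\#\{s\in K\cap U:h(s)=\theta\}\,d\theta\le\liminf_{\epsilon\to0}\sum_{I:\,I\cap U\ne\emptyset}o_I . \tag{10}$$

Take $U=[\log\lambda_0,\log\lambda_1]$. Given the other $\xi_k$, the variable $\theta_j$ has density at most $1/(2\eta)$ on an interval of length at most one. Combining (9) and (10) and summing over $j$ proves the theorem. ∎

### Proof of Theorem 1

Keep the notation above and take $D=p$. By (5), this excludes no knot. We show that

$$\int_JN_j\,d\theta_j\le7\sqrt{rp\log2p}. \tag{11}$$

Let $\nu_1,\nu_2,\dots$ be the nonzero eigenvalues of $Z'Z$ when $\theta_j$ is the midpoint of $J$. There are at most $r$ of them. Moving $\theta_j$ within $J$ rescales one column of $Z$ by a factor in $[e^{-1/2},e^{1/2}]$, so it changes each ordered eigenvalue by a factor of at most $e$.

Put $\psi(s)=\min_i|s-\log\nu_i|$. Since $\mu/(1+\mu)^2\le\min(\mu,1/\mu)$, Lemma 2 gives $\mathcal E\le4p^2e^{1-\psi(s)}$ for all $\theta_j\in J$. By (8),

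$$o_I\le2pe^{1/2}\sinh(\epsilon/2)\,\sup_Ie^{-\psi/2}.$$

Let $U=\{s:\psi(s)\le2\log2p\}$, so that $|U|\le4r\log2p$. Since $\psi$ is 1-Lipschitz,

$$\limsup_{\epsilon\to0}\sum_{I:\,I\cap U=\emptyset}o_I\le pe^{1/2}\int_{U^c}e^{-\psi(s)/2}ds\le pe^{1/2}\cdot\frac{4r}{2p}=2e^{1/2}r .$$

The remaining intervals are handled by (9). Applying (10) to the whole line gives

$$\int_JN_j\,d\theta_j\le2\sqrt{r(p+1)\log2p}+2e^{1/2}r\le\Big(2\sqrt2+\frac{2e^{1/2}}{\sqrt{\log2}}\Big)\sqrt{rp\log2p}.$$

The constant is less than 7, which proves (11).

Apply (11) with $J=[m,m+1]$, multiply by the essential supremum of $\rho_j$ on $J$, and sum over $m$. Taking expectations and summing over $j$ completes the proof. ∎

### Proof of Corollary 1

Part (a) follows from $\Phi_j\le1/\eta$.

For part (b), use an orthonormal basis in each $V_j$, and let $m_j=\dim V_j$. The precision matrix of the least squares coefficients has diagonal blocks $I/\sigma^2$. Given the other components, $Z_j$ is therefore Gaussian in $V_j$ with covariance $\sigma^2I$. Given also its direction, $\theta_j$ has density

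$$\rho(\theta)\propto\exp\{m_j\theta-(e^\theta-a)^2/(2\sigma^2)\}$$

for some real $a$.

Write $t=e^\theta$, and let $E_\rho$ denote this conditional expectation. From $E_\rho(\log\rho)'=0$ we get $E_\rho(t^2-at)=m_j\sigma^2$. The Fisher information is thus

$$-E_\rho(\log\rho)''=E_\rho(2t^2-at)/\sigma^2=m_j+E_\rho t^2/\sigma^2 .$$

On a unit interval, $\sup\rho\le\int\rho+\int|\rho'|$. Moreover, $\int_{\mathbb R}|\rho'|$ is at most the square root of the Fisher information. By Jensen's inequality and $E\|Z_j\|^2\ge m_j\sigma^2$,

$$\Phi_j\le1+\big(m_j+E\|Z_j\|^2/\sigma^2\big)^{1/2}\le(1+\sqrt2)(E\|Z_j\|^2)^{1/2}/\sigma .$$

Finally, $7(1+\sqrt2)<17$. ∎

### Proof of Theorem 3

Fix $t\in[1,\sqrt2]^p$ and put $\omega_j=1/t_j$. All constants below are universal, and $p$ is large. For a $k\times p$ matrix $H$ with $1\le k<p$, consider the linear program

$$\mathrm{LP}(H):\qquad\text{minimize }\omega'x\quad\text{subject to }Hx=0,\ x\ge-t .$$

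It is feasible and bounded. Call a set $S$ of $k$ columns a *strict basis* if $H_S$ is nonsingular and the following two conditions hold.

- The solution of $Hx=0$, $x_{S^c}=-t_{S^c}$ has $x_S>-t_S$.
- The vector $\bar w=\omega-H'\pi$, with $\pi$ defined by $\bar w_S=0$, has $\bar w_{S^c}>0$.

In that case $x$ is the unique optimum, $S$ is the only strict basis, and $\omega'x<0$ because $0$ is feasible. If $H$ has a density, degeneracy has probability zero, so a strict basis exists almost surely. Let $\mathbf e_k$ be the $k$th coordinate vector.

**Lemma 3** *Let $p/8\le k\le p/4$, and let $H$ be standard Gaussian, with strict basis $S$ and optimum $x$. There are constants $C,a_0>0$ such that, with probability at least $a_0$, some $i\in S$ satisfies*

$$x_i+t_i\le Cp^{-3/2}\,|\omega'x|\,|(H_S^{-1}\mathbf e_k)_i| .$$

*Proof.* Put $d_j=1+x_j/t_j$ and $D=\sum_jd_j=p+\omega'x\le p$.

*Step 1: with probability $1-o(1)$, we have $\|H\|\le2\sqrt p$, $\|x\|^2\le C_1p$ and $|\omega'x|\ge c_1p$.*

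For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $s_{\max}\ge\sqrt a+\sqrt b+u$ and $s_{\min}\le\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). This bounds $\|H\|$. With a union bound, it also shows that for a small constant $\delta$, all submatrices with $\lceil\delta p\rceil$ columns have $s_{\min}\ge\sqrt k/2$.

We have $\|x\|_1\le\sqrt2(D+p)\le3p$. Let $T$ index the $\lceil\delta p\rceil$ largest $|x_j|$. Then $\|x_{T^c}\|^2\le9p/\delta$. Since $H_Tx_T=-H_{T^c}x_{T^c}$, the norm $\|x_T\|$ is at most a constant times $\|x_{T^c}\|$. This standard argument gives the bound on $\|x\|$.

Next, $|\omega'x|=-\bar w'x=\bar w't\ge\|\bar w\|_1$. Suppose that $\|\bar w\|_1\le c_1p$. Then $T=\{j:\bar w_j\le4c_1\}$ has at least $3p/4$ elements. The squared distance from $\omega_T$ to the row space of $H_T$ is at most $32c_1^2\|\omega_T\|^2$.

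For fixed $T$, this squared distance divided by $\|\omega_T\|^2$ is distributed as $\chi^2_a/(\chi^2_a+\chi^2_k)$, with independent variables and $a=|T|-k\ge p/2$. For $u\le1/4$, Chernoff's bound shows that the ratio is at most $u$ with probability at most $(4u)^{p/4}2^{p/8}$. For small $c_1$, a union bound over the $2^p$ sets $T$ finishes this step.

*Step 2: the conditional law of the tableau.*

Fix a set $S$ of size $k$, and put $m=p-k$ and $B=H_S^{-1}H_{S^c}$. Integrating out $H_S$ shows that $B$ has density proportional to $\det(I+BB')^{-p/2}$. The set $S$ is the strict basis exactly when

$$x_S=Bt_{S^c}>-t_S\qquad\text{and}\qquad B'\omega_S<\omega_{S^c}.$$

Choose orthonormal bases of $\mathbb R^k$ and $\mathbb R^m$ whose first vectors point along $\omega_S$ and $t_{S^c}$. In these bases write

$$B=\begin{pmatrix}\beta&u'\\ q&B_0\end{pmatrix}.$$

The first condition above involves only $(\beta,q)$, and the second only $(\beta,u)$. Following the usual conditioning of the matrix $t$ distribution (Dickey, 1967), define

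$$P=I+\frac{qq'}{1+\beta^2},\qquad R=I+\frac{uu'}{1+\beta^2},\qquad B_0=\frac{\beta qu'}{1+\beta^2}+P^{1/2}\Gamma R^{1/2}.$$

Taking Schur complements gives

$$\det(I+BB')=(1+\beta^2+\|u\|^2)\,\det P\,\det(I+\Gamma\Gamma').$$

The Jacobian of $\Gamma\mapsto B_0$ is $(\det P)^{(m-1)/2}(\det R)^{(k-1)/2}$. Two conclusions follow.

(i) Given $(\beta,u)$, the density of $q$ is proportional to $(\det P)^{-(k+1)/2}$. Since $\|x\|^2=\|t_{S^c}\|^2(1+\beta^2+\|q\|^2)$, it is proportional to $\|x\|^{-(k+1)}$.

(ii) The matrix $\Gamma$ is independent of $(\beta,q,u)$, with density proportional to $\det(I+\Gamma\Gamma')^{-p/2}$.

The law in (ii) is that of $W^{-1/2}\Xi$, where $\Xi$ is standard Gaussian and $W$ is an independent Wishart matrix of dimension $k-1$ with $k+1$ degrees of freedom. For a unit vector $f$ we have $1/(f'W^{-1}f)\sim\chi^2_3$. Hence $\|\Gamma'f\|^2\sim\chi^2_{m-1}/\chi^2_3$, with independent variables.

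*Step 3: with probability at least $1/2$, $\min_{i\in S}d_i\le C_2/p$.*

Condition on $S$ being the strict basis and on $(\beta,u)$. This fixes $D$. By (i), $x$ has density proportional to $\|x\|^{-(k+1)}$ on the $(k-1)$-dimensional simplex where $d_S>0$ and $\sum_Sd_i=D$.

Let $\bar x$ be the center of this simplex, at which $d_i=D/k$ for $i\in S$. The sum $\sum_St_i^2(d_i-1)$ lies in $[D-2k,\,2D-k]$. Considering $D\ge k$ and $D<k$ in turn, we obtain

$$x'\bar x=\|t_{S^c}\|^2+\Big(\frac Dk-1\Big)\sum_{i\in S}t_i^2(d_i-1)\ge\frac{3p}4-\frac k4\ge\frac p2 .$$

For $0<\kappa\le1/2$, the map $x\mapsto x^\kappa=(1-\kappa)x+\kappa\bar x$ sends the simplex onto the region $\{\min_Sd_i>\kappa D/k\}$, with Jacobian $(1-\kappa)^{k-1}$. Also,

$$\frac{\|x^\kappa\|}{\|x\|}\ge1-\kappa+\kappa\frac{x'\bar x}{\|x\|^2}.$$

If $\|x^\kappa\|^2\le C_1p$, it follows that $\|x\|^2\le4C_1p$, and then that the ratio is at least $(1-\kappa)(1+\kappa/(8C_1))$. Changing variables, the conditional probability that both $\min_Sd_i>\kappa D/k$ and $\|x\|^2\le C_1p$ is at most

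$$(1-\kappa)^{-2}\big(1+\kappa/(8C_1)\big)^{-(k+1)}.$$

Take $\kappa$ to be a large constant divided by $k$. Then this bound is at most $1/4$, and $\kappa D/k\le C_2/p$. Removing the conditioning and using Step 1 proves the claim.

*Step 4: the corresponding row of $H_S^{-1}$ is not small.*

Condition on $S$ and $(\beta,q,u)$, which determine the index $i\in S$ of the smallest $d_i$. Let $f\in\mathbb R^{k-1}$ be the part of the $i$th coordinate vector orthogonal to $\omega_S$. Then $\|f\|^2\ge1-2/k\ge1/2$.

In the chosen basis of $\mathbb R^m$, the last $m-1$ coordinates of the $i$th row of $B$ are a fixed vector plus $V=R^{1/2}\Gamma'P^{1/2}f$. Both $P$ and $R$ dominate $I$. By (ii), $\|V\|^2\ge p/12$ with probability at least $1/2$. Since $V$ is symmetric in law, the $i$th row of $B$ has squared norm at least $p/12$ with probability at least $1/4$.

That row is the $i$th row of $H_S^{-1}$ multiplied by $H_{S^c}$. Combining this with Steps 1 and 3, the following hold together with probability at least $1/9$:

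$$d_i\le C_2/p,\qquad|\omega'x|\ge c_1p,\qquad\|\text{row } i\text{ of }H_S^{-1}\|\ge1/7 .$$

These quantities, and the law of $H$, are unchanged when $H$ is multiplied on the left by an independent uniformly random orthogonal matrix. So $\mathbf e_k$ may be replaced by an independent uniform unit vector. A coordinate of such a vector has second moment $1/k$ and fourth moment at most $3/k^2$. By the Paley–Zygmund inequality,

$$|(H_S^{-1}\mathbf e_k)_i|\ge\frac1{7\sqrt{2k}}$$

with conditional probability at least $1/12$. Since $x_i+t_i\le\sqrt2\,d_i$, the lemma follows. ∎

We return to the theorem. Let $G$ be a $p\times p$ standard Gaussian matrix with rows $g_1,\dots,g_p$, and let $G_k$ consist of its first $k$ rows. Almost surely, all square submatrices of $G$ are nonsingular. Put

$$X_\epsilon=\operatorname{diag}(\epsilon^{1/2},\epsilon^{2/2},\dots,\epsilon^{p/2})\,G .$$

In the variables $x_j=t_j(d_j-1)$, the garrote for $Y=X_\epsilon t$ minimizes

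$$\tfrac12\sum_i\epsilon^i(g_i'x)^2+\lambda\,\omega'x\qquad\text{subject to }x\ge-t .$$

Fix $k\in[p/8,p/4]$. Let $H(\tau)$ be $G_k$ with its last row replaced by $g_k-\tau\omega$. Let $x^*$ be the optimum of $\mathrm{LP}(G_{k-1})$, and put $\tau^*=g_k'x^*/\omega'x^*$. Let $M_k$ be the number of sets that are a strict basis of $\mathrm{LP}(H(\tau))$ for some $0<\tau<\tau^*$.

*Claim 1: each of these $M_k$ sets is visited for all sufficiently small $\epsilon$.*

Let $S$ be such a set, with associated $x$, $\pi$ and $\bar w$. We have $\bar w'(x^*-x)\ge0$, together with

$$\bar w'x=\omega'x,\qquad\bar w'x^*=\{1-\pi_k(\tau^*-\tau)\}\,\omega'x^* .$$

The point $x$ is feasible for $\mathrm{LP}(G_{k-1})$ and differs from $x^*$. Hence

$$-\pi_k(\tau^*-\tau)\,\omega'x^*\ge\omega'x-\omega'x^*>0,$$

and so $\pi_k>0$. Put $\tilde\pi=\pi/(1+\tau\pi_k)$. Then $\omega-G_k'\tilde\pi=\bar w/(1+\tau\pi_k)$ is zero on $S$ and positive off $S$. Also $\mu=-g_k'x/\tilde\pi_k$ is positive, because $g_k'x=\tau\omega'x<0$.

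Take $\lambda=\mu\epsilon^k$. With $x_{S^c}=-t_{S^c}$, the garrote's stationarity equations on $S$ are equivalent to the following linear system in $x_S$ and $\gamma\in\mathbb R^k$:

$$g_i'x+\mu\epsilon^{k-i}\gamma_i=0\quad(i\le k),\qquad\Big(\omega-G_k'\gamma+\mu^{-1}\sum_{i>k}\epsilon^{i-k}(g_i'x)g_i\Big)_S=0 .$$

The vector in parentheses is the gradient of the objective divided by $\lambda$. At $\epsilon=0$ the system is nonsingular, and its solution is $(x_S,\tilde\pi)$. By continuity, the strict inequalities (2) hold for small $\epsilon$. This proves Claim 1.

*Claim 2: $EM_k\ge c_2p$.*

Call $\tau$ a *break* if $\mathrm{LP}(H(\tau))$ has no strict basis. The parameter $\tau$ appears in only one row. By Cramer's rule, the conditions defining a strict basis $S$ are therefore sign conditions on affine functions of $\tau$ divided by the affine function $\det H(\tau)_S$. So each $S$ is a strict basis on at most two open intervals.

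A fixed $\tau$ is almost surely not a break. By Fubini's theorem the breaks almost surely form a null set, and hence a finite set. The number of breaks in $(0,\tau^*)$ is at most $2M_k$.

Let $\ell=2Cp^{-3/2}$, with $C$ from Lemma 3. Write $H=H(0)$, with strict basis $S$, optimum $x$ and multiplier $\pi$. Suppose that $[-\ell,\ell]$ contains no break. Then $S$ is the strict basis throughout this interval, and the optimum is given by

$$x_S(\tau)=x_S+\frac{\tau\,\omega'x}{1-\tau\pi_k}H_S^{-1}\mathbf e_k .$$

Since $\det H(\tau)_S=(1-\tau\pi_k)\det H_S$ does not vanish, we have $\ell|\pi_k|<1$. Strict feasibility at $\tau=\pm\ell$ then gives

$$x_i+t_i>(\ell/2)\,|\omega'x|\,|(H_S^{-1}\mathbf e_k)_i|\qquad\text{for all }i\in S .$$

By Lemma 3, $[-\ell,\ell]$ therefore contains a break with probability at least $a_0$.

Given $G_{k-1}$, the variable $\tau^*$ is centered normal with standard deviation at least $1/\|\omega\|\ge p^{-1/2}$. Thus $P(|\tau^*|\le\ell)=o(1)$. Changing the sign of $g_k$ changes the signs of $\tau^*$ and of all breaks. So with probability at least $a_1=a_0/3$, there is a break in $[-\ell,\ell]$ and $\tau^*>\ell$.

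Replacing $G_k$ by $H(\tau)$ shifts $\tau^*$ and all breaks by $-\tau$. It changes the law of the matrix by at most $|\tau|\sqrt p/2$ in total variation. Hence, for each $\tau\in(\ell,\,a_1/\sqrt p)$, with probability at least $a_1/2$ there is a break in $(0,\tau^*)$ within distance $\ell$ of $\tau$. One break accounts for a set of $\tau$ of length at most $2\ell$. Integrating over $\tau$ gives

$$2\ell\cdot2EM_k\ge(a_1/\sqrt p-\ell)\,a_1/2,$$

which proves Claim 2.

Sets belonging to different $k$ have different sizes. By Claim 1, $\liminf_{\epsilon\to0}(N+1)\ge\sum_kM_k$ almost surely. The constants do not depend on $t$, so we may now let $t$ be random and independent of $G$. By Claim 2 and Fatou's lemma, $EN\ge cp^2$ for some $\epsilon>0$, where the expectation is over $G$ and $t$. Some nonsingular realization of $G$ attains at least this average. ∎

### Proof of Theorem 4

*Part (a).* Let $m=p-2$. For $x\in\mathbb R^m$, define linear forms recursively by

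$$\zeta_1=0,\qquad y_j=x_j-\zeta_j,\qquad\zeta_{j+1}=-12y_j-8\zeta_j .$$

The map $x\mapsto y$ is lower triangular with unit diagonal. Let $\beta_1=t_1$, let $\beta_j=t_j/100$ for $j\ge2$, and put $x=a-\beta$. For $6\le\lambda\le12$, consider minimizing

$$\sum_{j=1}^m\epsilon^j\{y_j^2/2+\lambda\varphi_j(a_j)\},\qquad\varphi_j(a)=\max(v_j^+a,\,-v_j^-a), \tag{12}$$

where $|v_j^\pm-1|\le1/40$. The minimizer is unique and continuous in $\lambda$.

The optimality conditions read $-(y_j+\delta_j)\in\lambda\,\partial\varphi_j(a_j)$, where

$$\delta_j=\sum_{i>j}\epsilon^{i-j}\,y_i\,\frac{\partial y_i}{\partial x_j}.$$

They imply $|y_j+\delta_j|\le12.3$. For fixed $m$ it follows that $\delta_j=O(\epsilon)$, uniformly in $t$, $v^\pm$ and $\lambda$.

Put $z_j=a_j-y_j-\delta_j=\beta_j+\zeta_j-\delta_j$. The optimality conditions say that $-(y_j+\delta_j)$ is the projection of $z_j$ onto $[-\lambda v_j^-,\lambda v_j^+]$, and that $a_j$ is $z_j$ minus this projection. Let $s_j=\zeta_j/\lambda$, and take $\epsilon$ small. Then $a_1=0$ and $s_2=12t_1/\lambda$. For $j\ge2$,

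$$|z_j/\lambda-s_j|\le0.002,\qquad|s_{j+1}-F(s_j)|\le0.4,$$

where

$$F(s)=12\max\{-1,\min(s,1)\}-8s .$$

Consider the intervals $I_+=[1.2,1.8]$, $I_0=[-0.6,0.6]$ and $I_-=-I_+$. If $s_j$ lies in $I_+$, $I_0$ or $I_-$, then $a_j$ is positive, zero or negative, respectively. In the middle case $z_j$ is strictly inside its thresholds.

The function $F$ sends the two endpoints of each of these intervals to $2.4$ and $-2.4$. So whenever $s_j$ traverses one of them, $s_{j+1}$ traverses $[-2,2]$, which contains all three. As $\lambda$ runs over $[6,12]$, $s_2$ traverses $I_+$. By induction and the intermediate value theorem, each of the $3^{m-2}$ sign patterns of $(a_3,\dots,a_m)$ holds on a nondegenerate interval of $\lambda$, with strict optimality conditions.

It remains to standardize the problem. In the variables $\epsilon^ja_j$, problem (12) is a lasso with weights $v_j^\pm$, a fixed nonsingular design $\tilde X$, and least squares coefficients $b_jt_j$, where the $b_j$ are fixed and nonzero. Multiplying $\tilde X$ by a constant only rescales $\lambda$, so we may assume $\|\tilde X_j\|<1$ for all $j$. Add two orthonormal columns $X_{m+1}$ and $X_{m+2}$, orthogonal to all $\tilde X_j$. For $j\le m$ put

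$$X_j=\tilde X_j+\alpha_j(X_{m+1}-X_{m+2}),\qquad\alpha_j=\{(1-\|\tilde X_j\|^2)/2\}^{1/2}.$$

The design $X$ is nonsingular, and its columns have unit length.

Choose $b_{m+1}=b_{m+2}$ so large that the two new coefficients are positive throughout the relevant range of $\lambda$, for all admissible $t$ and $v$. Minimizing over these two coefficients leaves the problem with design $\tilde X$, plus the linear term

$$\lambda(v_{m+2}-v_{m+1})\sum_{j\le m}\alpha_ja_j .$$

This is the lasso above with $|v_j^\pm-1|\le0.01+0.02/\sqrt2<1/40$. Different sign patterns give different affine functions of $\lambda$. The path therefore has at least $3^{m-2}=3^{p-4}$ pieces.

*Part (b).* Take the design $X$ of part (a) with $(p-1)/2$ columns, and put $Y_0=Xb$ and $v=\mathbf 1$. For each of the $3^{(p-9)/2}$ sign patterns, choose a value $\lambda_i$ at which it holds strictly. Let $a^{(i)}$ be the solution there and $R_i$ its residual.

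Set $Z^0=(X,-X,\epsilon Y_0)$ and $Y^0=Z^0\mathbf 1=\epsilon Y_0$. At $\lambda=\epsilon\lambda_i$, consider

$$d=\epsilon\big(a^{(i)}_+,\,a^{(i)}_-,\,0\big),$$

formed from the positive and negative parts of $a^{(i)}$. It satisfies (2) on the first $p-1$ coordinates. On the last coordinate, $w_p=\epsilon\lambda_i-\epsilon^2Y_0'R_i$, which is positive for small $\epsilon$. Thus $3^{(p-9)/2}$ different sets are visited.

Finally, append the rows of $\delta I_p$ to $Z^0$, call the result $Z$, and let $Y=Z\mathbf 1$. The design $Z$ has full column rank, and its least squares coefficients all equal one. The conditions (2) are open conditions, so the same sets are visited when $\delta$ is small. Hence $N+1\ge3^{(p-9)/2}$. ∎
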